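# A Short Proof of the Convergence of Simulated Annealing with Feedback Temperature Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kolonko and Tran studied simulated annealing on a finite set with a random temperature that reacts to the search. Suppose that the temperature converges in probability to a constant $\vartheta_0$, and that at $\vartheta_0$ the transition matrix is continuous in the temperature, irreducible and aperiodic. Their main theorem says that the distribution of the current solution then tends to the stationary distribution at $\vartheta_0$. We prove this in a few lines, by observing that $\limsup_n \mathbf E f(X_n)$ does not change when the limiting matrix is applied to $f$.

We also give a short proof of their second theorem, on temperatures whose steps have a downward drift and obey square-summable but non-summable bounds. One pathwise inequality yields both almost sure and quadratic mean convergence, without martingales.

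KEYWORDS: SIMULATED ANNEALING, FEEDBACK TEMPERATURE SCHEDULE, ASYMPTOTICALLY HOMOGENEOUS CHAINS, STOCHASTIC APPROXIMATION

## 1 Introduction

Simulated annealing searches for a minimum of a cost function $c:S\to\mathbb R$ on a finite set $S$. From the current solution $x$ it proposes a candidate $y$, and it moves there with a probability that depends on a temperature $t>0$. The usual choice is the Metropolis rule

$$\alpha(x,t,y):=\exp\big(-(c(y)-c(x))^+/t\big). \tag{1}$$

In the classical theory the temperatures are deterministic, see e.g. [5]. Kolonko and Tran [7] let the temperature $T_n$ respond to the search, so that the solutions $X_n$ need not form a Markov chain. Their main result, Theorem 1 below, determines the limit distribution of $X_n$ when $T_n$ converges in probability to a constant $\vartheta_0$. Their Theorem 2 supplies such temperatures.

The proof of Theorem 1 in [7] compares $m$ steps of the process with $m$ steps of a chain frozen at the random temperature $T_n$. It then compares that chain with the one at $\vartheta_0$, and controls the errors on several exceptional events. Freezing the parameter is also the method of the related results on adaptive Markov chain Monte Carlo in [12] and [4, Theorem 2.1], where every kernel is assumed to have a stationary distribution. For deterministic temperatures the statement is classical, see [6, Chapter V].

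The shortest other route we know adapts the classical telescoping argument and should be regarded as folklore. With $\mu_n$ the law of $X_n$ and $Q$ the limiting matrix, one shows that $e_n:=\mu_{n+1}-\mu_nQ\to0$. One then expands $\mu_{n+m}-\mu_nQ^m$ as $\sum_{j<m}e_{n+j}Q^{m-1-j}$, bounds this sum in norm, and passes to the limit in $n$ and $m$.

Our proof keeps the one-step estimate and dispenses with the expansion and the norm bounds. We take the limit in $n$ at once. This turns the estimate into the exact identity

$$L(f)=L(Qf),\qquad L(f):=\limsup_{n\to\infty}\mathbf E f(X_n),$$

which can be iterated without error terms. We have not found this argument in the literature. The principle behind it is old: the limit behaviour of an asymptotically autonomous system is invariant under the limiting dynamics [9]. See [2] for its use with inhomogeneous Markov chains.

For Theorem 2, the paper [7] combines the supermartingale convergence theorem with a separate argument for the quadratic mean, based on two auxiliary results on real sequences. The almost sure part also follows from the Robbins–Siegmund theorem [11]. We retain only the standard second moment estimate, which is also in [7], and add one pathwise inequality that gives both conclusions. The idea of deriving convergence from a finite weighted sum and a bound on the increments comes from optimization, see [1], [10] and [8]. Our inequality is a discrete form of the estimates in the direct proofs of Barbălat-type lemmas in [13] and [3].

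Section 2 recalls the model. Section 3 treats the solutions and Section 4 the temperatures, including the two schedules of [7]. Section 5 is a summary. The theorems are numbered as in [7] and proved in the appendix, without using any result of [7].

## 2 The Annealing Scheme with Feedback

We recall the model of [7]. All functions are assumed to be measurable.

**Definition**

A *simulated annealing process* consists of solutions $X_n\in S$, temperatures $T_n>0$, candidates $Y_{n+1}\in S$ and decisions $Z_{n+1}\in\{0,1\}$ for $n\ge0$. It starts at given values $X_0=x_0$ and $T_0=t_0$. With $\mathcal H_n$ denoting the history of all these variables up to index $n$, it evolves as follows.

(i) The candidate is drawn from a generating probability $G$, that is, $\mathbf P[Y_{n+1}=y\mid\mathcal H_n]=G(X_n,T_n,y)$.

(ii) The decision is drawn according to an acceptance probability $\alpha$, that is,
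$$\mathbf P[Z_{n+1}=1\mid\mathcal H_n,Y_{n+1}]=\alpha_n:=\alpha(X_n,T_n,Y_{n+1}).$$

(iii) $X_{n+1}=Y_{n+1}$ if $Z_{n+1}=1$, and $X_{n+1}=X_n$ otherwise.

(iv) $T_{n+1}=\tau_{n+1}(X_n,T_n,Y_{n+1},Z_{n+1})$ for a given function $\tau_{n+1}$.

It follows that $\mathbf P[X_{n+1}=y\mid X_n,T_n]=q_{T_n}(X_n,y)$, where $q_t$ is the Markov matrix with

$$q_t(x,y)=G(x,t,y)\,\alpha(x,t,y)\qquad\text{for } y\ne x. \tag{2}$$

## 3 The Limit Distribution of the Solutions

The main theorem does not depend on the particular form (2).

**Theorem 1**

Let $S$ be finite, let $(X_n,T_n)_{n\ge0}$ be a process with values in $S\times\mathbb R$, and let $\vartheta_0\in\mathbb R$. Suppose that $(q_t)_{t\in\mathbb R}$ are Markov matrices on $S$ such that

(i) $\mathbf P[X_{n+1}=y\mid X_n,T_n]=q_{T_n}(X_n,y)$ a.s. for all $n\ge 0$ and $y\in S$,

(ii) $T_n\to\vartheta_0$ in probability,

(iii) $t\mapsto q_t(x,y)$ is continuous at $\vartheta_0$ for all $x,y\in S$, and

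(iv) the powers of $q_{\vartheta_0}$ satisfy $\lim_{m\to\infty}q^m_{\vartheta_0}(x,y)=\pi_{\vartheta_0}(y)$ for all $x,y\in S$.

Then

$$\lim_{n\to\infty}\mathbf P(X_n=x)=\pi_{\vartheta_0}(x)\qquad\text{for all }x\in S. \tag{3}$$

This contains Theorem 1 of [7], with $\mathbf P$ the law of the process started at $(x_0,t_0)$. There it is assumed in addition that $(X_n,T_n)$ is a Markov chain, and condition (iv) asks for an irreducible aperiodic matrix with limiting distribution $\pi_{\vartheta_0}$. We use only the existence of that limit.

As an example, take the Metropolis rule (1), a non-constant $c$, and $\vartheta_0>0$. Let $G(x,t,y)=G(x,y)$ be symmetric and irreducible. Then (i) and (iii) hold by (2); the matrices $q_t$ for $t\le 0$ may be chosen arbitrarily.

The matrix $q_{\vartheta_0}$ is irreducible because $\alpha>0$. There are $x,y$ with $G(x,y)>0$ and $c(y)>c(x)$, so $q_{\vartheta_0}(x,x)>0$ and the matrix is aperiodic. Moreover, $e^{-c(x)/\vartheta_0}q_{\vartheta_0}(x,y)$ is symmetric in $x$ and $y$. The limit theorem for finite irreducible aperiodic chains therefore gives (iv) with

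$$\pi_{\vartheta_0}(x)=\frac{e^{-c(x)/\vartheta_0}}{\sum_{y\in S}e^{-c(y)/\vartheta_0}}. \tag{4}$$

Only condition (ii) is left to be checked.

## 4 Convergent Feedback Schedules

The schedules of [7] start from a constant $T_0=t_0$ and have the form

$$T_{n+1}:=\max\{\vartheta_0,\ T_n-D_{n+1}\},\qquad n\ge0, \tag{5}$$

with random steps $D_n$ of either sign.

**Theorem 2**

Let $\vartheta_0>0$ and let $(T_n)$ satisfy (5). Suppose that there are constants $K>0$ and $\Delta_n>0$ such that

(i) $\sum_{n\ge1}\Delta_n=\infty$,

(ii) $\sum_{n\ge1}\Delta_n^2<\infty$,

and such that almost surely, for all $n\ge1$,

(iii) $|D_n|\le\Delta_n$,

(iv) $\mathbf E[D_{n+1}\mid T_n]\ge K\Delta_{n+1}$.

Then

(a) $T_n\to\vartheta_0$ almost surely, and

(b) $\mathbf E\sup_{k\ge n}(T_k-\vartheta_0)^2\to0$; in particular, $T_n\to\vartheta_0$ in quadratic mean.

In [7], part (a) is proved under the stronger hypothesis that (iv) holds conditionally on all of $T_0,\dots,T_n$, and part (b) is stated without the supremum.

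For completeness we include the two schedules of [7]. The first lowers the temperature after an accepted move and raises it after a rejected uphill move.

**Theorem 3**

Let $\vartheta_0>0$ and $0\le\delta<1$, and let $\Delta_n>0$ satisfy (i) and (ii) of Theorem 2. Consider a simulated annealing process with $\alpha(x,t,y)\ge\underline\alpha>0$ for all $x,y\in S$ and $t\ge\vartheta_0$, whose temperature follows (5) with

$$D_{n+1}:=\Delta_{n+1}\cdot\begin{cases}1&\text{if }c(Y_{n+1})\le c(X_n),\\ Z_{n+1}-\delta\alpha_n&\text{if }c(Y_{n+1})>c(X_n).\end{cases}$$

Then (a) and (b) of Theorem 2 hold.

The second schedule scales its steps by the cost difference.

**Theorem 4**

Let $t_0>\vartheta_0>0$ and $c_l,c_{97}>0$, and let $\Delta_n>0$ satisfy (i) and (ii) of Theorem 2. Consider a simulated annealing process with the Metropolis rule (1), and put $u_n:=(c(Y_{n+1})-c(X_n))/c_{97}$. Let the temperature follow (5) with $D_{n+1}:=\Delta_{n+1}d_n$, where

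$$d_n:=\begin{cases}-u_n&\text{if }u_n<0,\\ c_l/c_{97}&\text{if }u_n=0,\\ 1/\alpha_n-1+u_n&\text{if }u_n>0,\ Z_{n+1}=1,\\ -(1-u_n)^+&\text{if }u_n>0,\ Z_{n+1}=0.\end{cases}$$

Then (a) and (b) of Theorem 2 hold.

The Metropolis rule satisfies $\alpha(x,t,y)\ge\exp(-(\max c-\min c)/\vartheta_0)$ for $t\ge\vartheta_0$. Hence, in the example of Section 3, either schedule makes the law of $X_n$ converge to (4).

## 5 Summary

The convergence theory of [7] rests on two facts. For the solutions, the functional $\limsup_n\mathbf E f(X_n)$ is invariant under the limiting transition matrix. For the temperatures, $(T_n-\vartheta_0)^2$ is bounded by the tail of a series with finite expectation. Both theorems follow at full strength, from slightly weaker hypotheses. As in [7], the limit is the stationary distribution at the fixed temperature $\vartheta_0$, and no rate of convergence is claimed.

## Appendix

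### A.1 Proof of Theorem 1

**Proof:** Write $Q:=q_{\vartheta_0}$. For $f:S\to\mathbb R$ put $(Qf)(x):=\sum_yQ(x,y)f(y)$ and

$$L(f):=\limsup_{n\to\infty}\mathbf E f(X_n).$$

By (i),

$$\big|\mathbf E f(X_{n+1})-\mathbf E(Qf)(X_n)\big|\le\sum_{y\in S}|f(y)|\ \mathbf E\max_{x\in S}\big|q_{T_n}(x,y)-Q(x,y)\big|.$$

Each maximum is at most $1$ and tends to $0$ in probability by (ii) and (iii), so the right-hand side tends to $0$. Hence $L(f)=L(Qf)$ for every $f$. Iterating this identity and using (iv), we get

$$L(f)=L(Q^mf)\le\max_{x\in S}(Q^mf)(x)\ \xrightarrow[m\to\infty]{}\ \sum_{y\in S}\pi_{\vartheta_0}(y)f(y).$$

For $f=\mathbf 1_{\{x\}}$ and $f=-\mathbf 1_{\{x\}}$ this says

$$\limsup_{n\to\infty}\mathbf P(X_n=x)\le\pi_{\vartheta_0}(x)\le\liminf_{n\to\infty}\mathbf P(X_n=x),$$

which is (3). ■

### A.2 Proof of Theorem 2

**Proof:** For $n\ge1$ put

$$C_n:=T_n-\vartheta_0\ge0,\qquad W_n:=2\sum_{k\ge n}\Delta_{k+1}C_k.$$

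Then $C_{k+1}=(C_k-D_{k+1})^+$, and each $C_k$ is a bounded random variable by (iii).

1\. *$W_1$ is integrable.* We have $C_{k+1}^2\le C_k^2-2C_kD_{k+1}+\Delta_{k+1}^2$. Since $C_k$ is a non-negative function of $T_k$, taking expectations and using (iv) gives

$$2K\Delta_{k+1}\,\mathbf E C_k\le\mathbf E C_k^2-\mathbf E C_{k+1}^2+\Delta_{k+1}^2.$$

Summing over $k\ge1$ yields $K\,\mathbf E W_1\le\mathbf E C_1^2+\sum_k\Delta_k^2$, which is finite by (ii). Thus $W_n\downarrow0$ almost surely and in mean. By (i), the finiteness of $W_1$ also forces $\liminf_N C_N=0$ almost surely.

2\. *$W_n$ dominates $C_n^2$.* Since $C_k-C_{k+1}\le D_{k+1}\le\Delta_{k+1}$, we have

$$C_k^2-C_{k+1}^2\le2C_k(C_k-C_{k+1})\le2\Delta_{k+1}C_k.$$

Summing over $n\le k<N$ gives $C_n^2\le C_N^2+W_n$. Taking the lower limit in $N$, we get $C_n^2\le W_n$ almost surely. As $W_n$ is non-increasing, $\sup_{k\ge n}C_k^2\le W_n$. Both (a) and (b) now follow from step 1. ■

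### A.3 Proof of Theorem 3

**Proof:** Clearly $|D_{n+1}|\le\Delta_{n+1}$. Given $(\mathcal H_n,Y_{n+1})$, the mean of $D_{n+1}/\Delta_{n+1}$ is $1$ in the first case and $(1-\delta)\alpha_n$ in the second. For $n\ge1$ we have $T_n\ge\vartheta_0$, so both values are at least $K:=(1-\delta)\underline\alpha$. Conditioning on $T_n$ gives (iv) of Theorem 2, and that theorem applies. ■

### A.4 Proof of Theorem 4

**Proof:** The $u_n$ take values in a fixed finite set. Since $T_n\ge\vartheta_0$, the $\alpha_n$ are bounded below by a positive constant. So $|d_n|\le M$ for some constant $M>0$.

Given $(\mathcal H_n,Y_{n+1})$, the mean of $d_n$ is $|u_n|$ if $u_n<0$, and $c_l/c_{97}$ if $u_n=0$. If $u_n>0$, it is

$$1-\alpha_n(1-u_n)-(1-\alpha_n)(1-u_n)^+\ \ge\ 1-(1-u_n)^+=\min\{1,u_n\}.$$

These lower bounds range over a finite set of positive numbers. If $\kappa$ is the smallest of them, then $\mathbf E[d_n\mid T_n]\ge\kappa$. Theorem 2 applies with $M\Delta_n$ in place of $\Delta_n$ and with $K:=\kappa/M$. ■
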